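\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Stochastic Cubic Newton Beats SGD on Gradient-Dominated Functions Only Below a Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masiha et al.\ showed that stochastic cubic regularized Newton (SCRN) minimizes a gradient-dominated function of exponent $1\le\alpha<3/2$ to accuracy $\epsilon$ with $\OO(\epsilon^{1-7/(2\alpha)})$ samples, fewer than the best-known bound for stochastic gradient descent (SGD). This compares two upper bounds on two different function classes. We determine the exact complexity of both methods on common classes, under bounded gradient variance. For objectives with smoothness order $3\le s\le4$ and $1\le\alpha<s/(s-1)$, SGD needs $\Theta(\epsilon^{2-2/s-4/\alpha})$ samples, and SCRN with its best fixed penalty needs $\Theta(\epsilon^{1-7/(2\alpha)})$, even with exact Hessians. Hence SCRN is faster exactly when $s<4\alpha/(2\alpha-1)$. With a Lipschitz Hessian it does beat SGD, by a factor of at most $\epsilon^{-1/6}$. With a Lipschitz third derivative the ranking reverses for $1<\alpha<4/3$. For $\alpha=1$ both methods need $\Theta(\epsilon^{-5/2})$ samples at every order $s\ge4$. The hard instances have additive noise and dimension at most two.
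\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{problem}
\min_{\xv\in\RR^d}F(\xv):=\E_\xi[f(\xv,\xi)],
\end{equation}
where $F$ may be non-convex and is observed only through samples of the derivatives of $f$. Global minimization is tractable when $F$ is gradient-dominated, meaning that $F(\xv)-F^*\le\tau\|\nabla F(\xv)\|^\alpha$ with $F^*=\inf F$.

With exact derivatives, the cubic regularized Newton method has better guarantees than gradient descent on such functions \cite{NP}. Masiha, Salehkaleybar, He, Kiyavash and Thiran \cite{source} asked whether the advantage survives noise. For $1\le\alpha<3/2$ they bounded the sample complexity of SCRN by $\OO(\epsilon^{1-7/(2\alpha)})$, whereas the known bound for SGD is $\OO(\epsilon^{1-4/\alpha})$ \cite{Fontaine,FEHK}. At $\alpha=1$, the exponent used in policy optimization, the two bounds are $\epsilon^{-5/2}$ and $\epsilon^{-3}$.

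The SCRN bound assumes a Lipschitz Hessian, and the SGD bound does not. The SGD bound was recently shown to be optimal when only the gradient is Lipschitz \cite{MKT}, but that class is outside the scope of the SCRN analysis. Two questions therefore remain. Can the bound for SCRN be improved? Is SCRN faster than SGD when both run on the same functions?

We answer both. Write $s$ for the order of smoothness, so that $s=2,3,4$ mean a Lipschitz gradient, Hessian and third derivative, respectively. Our contributions are the following.
\begin{itemize}
\item We show that SGD with a constant step size and one sample per step needs $\OO(\epsilon^{2-2/r-4/\alpha})$ samples, where $r=\min\{s,4\}$ and $\alpha\le r/(r-1)$. This improves on $\epsilon^{1-4/\alpha}$ for every $s>2$.
\item We prove a matching lower bound in the plane, for $s\le4$ and $\alpha<s/(s-1)$, and for every $s>4$ when $\alpha$ is close enough to $1$. It covers all schedules of stable step sizes, batch sizes and averaging weights. Up to one logarithm, it also covers schedules that adapt to the past.
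\item We prove that the bound of \cite{source} is tight for SCRN. No fixed penalty and no batch-size schedule improves it, even with exact Hessians and on smoother, convex, one-dimensional objectives.
\end{itemize}
Table~\ref{table} shows the resulting comparison. The ranking changes at
\begin{equation}\label{threshold}
s^*(\alpha):=\frac{4\alpha}{2\alpha-1}\in(3,4],\qquad 1\le\alpha<3/2.
\end{equation}

\begin{table}[t]
\caption{Sample complexities on common function classes. The first row is from \cite{FEHK,MKT}. The upper bound for SCRN is that of \cite{source}. The other bounds are proved here.}\label{table}
\begin{center}\renewcommand{\arraystretch}{1.6}\small
\begin{tabular}{|c|c|c|c|c|}\hline
$s$&$\alpha$&SGD&SCRN&Faster method\\\hline
$2$&$[1,2)$&$\Theta(\epsilon^{1-4/\alpha})$&--&--\\\hline
$3$&$[1,\frac32)$&$\Theta(\epsilon^{4/3-4/\alpha})$&$\Theta(\epsilon^{1-7/(2\alpha)})$&SCRN\\\hline
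$(3,4)$&$[1,\frac s{s-1})$&$\Theta(\epsilon^{2-2/s-4/\alpha})$&$\Theta(\epsilon^{1-7/(2\alpha)})$&SCRN if $s<s^*$, SGD if $s>s^*$\\\hline
$4$&$(1,\frac43)$&$\Theta(\epsilon^{3/2-4/\alpha})$&$\Theta(\epsilon^{1-7/(2\alpha)})$&SGD\\\hline
$[4,\infty)$&$1$&$\Theta(\epsilon^{-5/2})$&$\Theta(\epsilon^{-5/2})$&tie\\\hline
\end{tabular}\end{center}
\end{table}

\subsection{Related work}
\textbf{Complexity under gradient dominance:} Besides \cite{source}, the closest work is that of Masiha, Kiyavash and Thiran \cite{MKT}. They use a high-dimensional zero-chain to prove the lower bound $\Omega(\epsilon^{1-4/\alpha})$ for all first-order methods when $s=2$. Our upper bound shows that this cannot extend to any $s>2$. Variance reduction attains $\OO(\epsilon^{-2/\alpha})$ under average smoothness \cite{FEHK}, with a matching lower bound in a local model \cite{local}. Further second-order upper bounds appear in \cite{CDJ,Tan}. We know of no earlier separation of SGD and SCRN, in either direction, on a common gradient-dominated class.

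\textbf{SGD with a Lipschitz Hessian:} For finding stationary points, Fang, Lin and Zhang \cite{FLZ} obtain $\tilde\OO(\epsilon^{-7/2})$ with bounded noise and an adaptive average of the iterates. Drori and Shamir \cite{DS} prove lower bounds specific to SGD by letting the noise raise the objective, and \cite{FHL} treats heavy-tailed noise. These nonconvex results concern the gradient norm. Under gradient dominance a hard instance may have no suboptimal stationary point, and the small gap near the optimum limits its negative curvature. The second restriction produces our dependence on $s$.

\textbf{Techniques:} Our upper bound uses the Moreau envelope argument of Davis and Drusvyatskiy \cite{DD}. Up to its constant, the case $r=4$ of Lemma~\ref{weak} also follows from the sum-of-squares lemma of Fefferman and Phong \cite{FP}. Transitions between wells through a single large jump are familiar from heavy-tailed dynamics \cite{IP,SSG}. Skewed noise was used in \cite{HLS} to show that normalized SGD needs large batches. We use a multi-scale version of that idea against SCRN.

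\subsection{Notations}
Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or operator norm. Throughout,
\[
r:=\min\{s,4\},\qquad \beta:=\frac4\alpha+\frac2r-2 .
\]
The positive constants $c,C$, and those hidden in $\OO,\Omega,\Theta$, may depend on the parameters in the assumptions below. They do not depend on $\epsilon$ or $d$. All statements are for sufficiently small $\epsilon$.

\section{Setup}
\begin{assumption}[Smoothness of order $s>2$]\label{smooth}
Let $k=\lceil s\rceil-1$. The function $F$ is $C^k$, it satisfies $\|\nabla^jF\|\le L$ for $2\le j\le k$, and $\|\nabla^kF(\xv)-\nabla^kF(\xv')\|\le L\|\xv-\xv'\|^{s-k}$ for all $\xv,\xv'$.
\end{assumption}

\begin{assumption}[Gradient dominance]\label{gd}
The initial point satisfies $F(\xv_0)-F^*\le\Delta$, and
\[
F(\xv)-F^*\le\tau\|\nabla F(\xv)\|^\alpha\quad\text{whenever }F(\xv)-F^*\le2\Delta .
\]
\end{assumption}

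The restriction to a sublevel set is necessary. For $\alpha<2$, a function with Lipschitz gradient that is gradient-dominated on all of $\RR^d$ is constant \cite[Theorem 2.1]{MKT}. We prove, rather than assume, that the iterates stay in this set.

\begin{assumption}[Bounded variance]\label{noise}
For every $\xv$, the samples $\nabla f(\xv,\xi)$ and $\nabla^2f(\xv,\xi)$ are unbiased, and their mean squared errors are at most $\sigma^2$, where $\sigma>0$.
\end{assumption}

Let $\gv_t$ be the mean of $n_t\ge1$ fresh stochastic gradients at $\xv_t$, and let $\Hv_t$ be a mean of fresh stochastic Hessians. The two methods are
\begin{align}
\text{SGD:}\quad&\xv_{t+1}=\xv_t-\eta_t\gv_t,\qquad 0<\eta_t\le2/L,\label{sgd}\\
\text{SCRN:}\quad&\xv_{t+1}\in\xv_t+\operatorname*{arg\,min}_{\zv}\Big\{\langle\gv_t,\zv\rangle+\frac12\langle\zv,\Hv_t\zv\rangle+\frac M6\|\zv\|^3\Big\},\qquad M>0.\label{scrn}
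\end{align}
As in \cite[Algorithm 1]{source}, the penalty $M$ is fixed during a run. SGD returns a convex combination of its iterates, and SCRN returns one of its iterates. The weights, or the index, may be random but are independent of the samples.

\begin{definition}[Sample complexity of a method]\label{def}
A tuning is a deterministic choice of the number of iterations, the batch sizes, and the step sizes or penalty, together with an output rule as above. It may depend on $\epsilon$, $d$ and the parameters in Assumptions~\ref{smooth}--\ref{noise}. We write $N_{\rm SGD}(\epsilon)$ and $N_{\rm SCRN}(\epsilon)$ for the least $N$ such that, in every dimension, some tuning with $\sum_tn_t\le N$ achieves $\PP(F(\hat\xv)-F^*\le\epsilon)\ge2/3$ on every instance.
\end{definition}

Hessian samples are not charged, which strengthens our lower bound for SCRN. For fixed $d$, the matching upper bound uses asymptotically fewer Hessians than gradients.

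The lower bounds assume $\tau\ge\tau_0$, where $\tau_0$ depends only on $s,\alpha,L,\Delta$. Some such condition is needed, because smoothness forces $\|\nabla F\|^2\le2L(F-F^*)$.

\section{SGD under gradient dominance property}\label{sec:sgd}
Additional smoothness helps SGD because a smooth function cannot have much negative curvature near its minimum value. The next lemma gives a global form of this fact. All proofs are in the appendix.

\begin{lemma}\label{weak}
Let $F$ be bounded below and satisfy Assumption~\ref{smooth}. For every $\epsilon>0$, the function $h=(F-F^*+\epsilon)^{2/r}$ satisfies $\nabla^2h\succeq-\rho I$ on $\RR^d$, where $\rho=2L+4\sqrt L$.
\end{lemma}

\subsection{Upper bound}
The gradients of $F$ and $h$ point in the same direction. The Moreau envelope of $h$ is therefore a Lyapunov function for SGD on $F$.

\begin{theorem}\label{sgdupper}
Let Assumptions~\ref{smooth}--\ref{noise} hold with $1\le\alpha\le r/(r-1)$. Run SGD with $n_t=1$ and $\eta_t=\epsilon^{2/\alpha+2/r-1}$ for $2N$ steps, where $N=\lceil\epsilon^{-\beta}\rceil$. Let $\hat\xv$ be drawn uniformly from $\xv_N,\dots,\xv_{2N-1}$. Then $F(\hat\xv)-F^*\le C\epsilon$ with probability at least $3/4$. In particular, $N_{\rm SGD}(\epsilon)=\OO(\epsilon^{-\beta})$.
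\end{theorem}

\subsection{Lower bound}
\begin{theorem}\label{sgdlower}
Let $s>2$, $\alpha\ge1$, $\tau\ge\tau_0$, and suppose that
\begin{equation}\label{range}
(1-1/\alpha)\max\{s,2s-4\}<1 .
\end{equation}
For each small $\epsilon$ there are instances on $\RR^2$, with additive noise and satisfying Assumptions~\ref{smooth}--\ref{noise}, with the following properties.
\begin{enumerate}
\item[(i)] On the first, every tuning of SGD with at most $c\epsilon^{-\beta}$ samples has $F(\hat\xv)-F^*>\epsilon$ with probability at least $3/4$. Hence $N_{\rm SGD}(\epsilon)=\Theta(\epsilon^{-\beta})$.
\item[(ii)] On the second, let $\eta_t\le2/L$ and $n_t$ be arbitrary functions of the instance and of the samples drawn before step $t$. If at most $c\epsilon^{-\beta}/\log(1/\epsilon)$ samples are used, then with probability at least $3/4$ we have $F-F^*>\epsilon$ on the whole convex hull of the trajectory.
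\end{enumerate}
\end{theorem}

For $s\le4$, condition \eqref{range} is $\alpha<s/(s-1)$. For $\alpha=1$ it holds for every $s$, so smoothness beyond order four gives SGD no further gain.

The instance has two parallel valleys at distance of order $R=\epsilon^{1/r}$. One descends to the optimum. The other descends in the opposite direction and empties into the upper end of the first, so it creates no stationary point. Descending the first valley takes a total step size of order $S=\epsilon^{1-2/\alpha}$. A single noise jump of size $R$ during this time moves the iterate to the second valley, which carries it back. With $N$ samples, noise of bounded variance can produce a jump of size $S/\sqrt N$. This suggests the bound $N\gtrsim S^2/R^2=\epsilon^{-\beta}$. The proof uses truncated Pareto noise of index one, for which the rate of such jumps does not depend on the schedule.

\section{SCRN under gradient dominance property}\label{sec:scrn}
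\begin{theorem}\label{scrnthm}
Let $s\ge3$, $1\le\alpha<s/(s-1)$ and $\tau\ge\tau_0$. Then
\[
N_{\rm SCRN}(\epsilon)=\Theta\big(\epsilon^{1-7/(2\alpha)}\big).
\]
The lower bound holds on convex functions of one variable with additive noise and exact Hessians. It also holds for deterministic time-varying penalties $M_t\ge M_0>0$, with a constant that depends on $M_0$.
\end{theorem}

The upper bound adapts the argument of \cite{source} to Assumption~\ref{gd}. For the lower bound, put $g=\epsilon^{1/\alpha}$. On a slope of size $g$, SCRN moves by about the square root of its gradient estimate. We construct one noise distribution that makes this nonlinear step point uphill on average for every batch size below $cg^{-2}$. Larger batches advance by $\OO(\sqrt g)$ on average, and the distance to be covered is $\epsilon/g$.

\subsection{Comparison with SGD}
\begin{corollary}\label{compare}
Let $s\ge3$, $1\le\alpha<s/(s-1)$ and $\tau\ge\tau_0$. As $\epsilon\to0$, the ratio $N_{\rm SGD}(\epsilon)/N_{\rm SCRN}(\epsilon)$ grows polynomially if $r<s^*(\alpha)$, is $\Theta(1)$ if $r=s^*(\alpha)$, and decays polynomially if $r>s^*(\alpha)$. Under \eqref{range} it is
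$\Theta(\epsilon^{1-2/r-1/(2\alpha)})$.
\end{corollary}

\begin{remark}
For a Lipschitz Hessian, the setting of \cite{source}, the gain of SCRN is exactly $\epsilon^{1/3-1/(2\alpha)}$. Comparing the earlier upper bounds gives $\epsilon^{-1/(2\alpha)}$. At $\alpha=1$, SGD needs $\epsilon^{-8/3}$ samples and SCRN needs $\epsilon^{-5/2}$. At $\alpha=5/4$, the exponent of SCRN is $9/5$, while that of SGD falls from $28/15$ at $s=3$ to $17/10$ at $s=4$.
\end{remark}

\begin{remark}
Theorems~\ref{sgdlower} and \ref{scrnthm} concern the two methods and are not minimax bounds. Theorem~\ref{sgdlower} does not cover step sizes that depend on the current batch, such as clipping or normalization. Indeed, a normalized momentum method attains $\tilde\OO(\epsilon^{-5/2})$ in policy optimization without Hessian samples \cite{FBKH}.
\end{remark}

\begin{remark}
For $s=3$, the range $\alpha<s/(s-1)$ is that of \cite[Theorem 1(i)]{source}. We make no claim for $\alpha>3/2$. In that range a Lipschitz Hessian already forces the Polyak--\L ojasiewicz inequality near the minimizers \cite[Remark 2.21]{RB}.
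\end{remark}

\section{Conclusion}
We found the exact sample complexities of SGD and SCRN on common classes of gradient-dominated functions. The SCRN bound of \cite{source} for $\alpha<3/2$ is tight, and it yields a polynomial advantage over SGD when the Hessian is only Lipschitz. The advantage disappears at smoothness $4\alpha/(2\alpha-1)$ and, for $\alpha>1$, reverses above it. Two cases are left open. SCRN may be faster if its penalty tends to zero during the run. For $s>4$, we have not shown that Theorem~\ref{sgdupper} is tight outside \eqref{range}.

\appendix
\section{Appendix}
We take $F^*=0$. Replacing $\epsilon$ by a constant multiple changes only the constants in the theorems, and we do so freely.

\subsection{Common ingredients of the lower bounds}\label{common}
\textbf{Normalization.} It suffices to construct, for every $\sigma>0$, instances with $\Delta=1$ and with some constants $L_0\ge1$ and $\tau_1$ that depend only on $s,\alpha$. We may also assume $\eta_t\le1/L_0$. To see this, replace $f(\xv,\xi)$ by $\Delta f(\lambda\xv,\xi)$, where $0<\lambda\le1$ and $2\Delta\lambda^2L_0\le L$. The new objective satisfies Assumptions~\ref{smooth} and \ref{gd} with $L$, $\Delta$ and $\tau_0=\tau_1\Delta^{1-\alpha}\lambda^{-\alpha}$. In the variable $\lambda\xv$, step sizes are multiplied by $\Delta\lambda^2$, and the penalty and the noise level change by constant factors. A translation moves the initial point to any prescribed location.

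\textbf{Scales.} Put
\[
g=\epsilon^{1/\alpha},\qquad \ell=\epsilon/g,\qquad R=\epsilon^{1/r},\qquad S=\ell/g .
\]
Both lower bounds have $\alpha<s/(s-1)$. Hence $\epsilon\le\ell^s\le1$, the ratio $R/\ell$ is a positive power of $\epsilon$, and $S\to\infty$.

\textbf{Walls.} For $p>2$, fix a function $w_p$ that vanishes on $(-\infty,0]$, equals $z^p$ on $[0,10]$, and is smooth on $(0,\infty)$, with $w_p''$ nondecreasing and eventually constant. Both $w_s(z)$ and $w_r(|z|)$ are smooth of order $s$. When $s>4$, this uses the fact that $|z|^4$ is a polynomial. For $p\in\{r,s\}$ we have $p\ge\alpha(p-1)$, so
\begin{equation}\label{wall}
z^p\le C(z^{p-1})^\alpha\qquad(0\le z\le10).
\end{equation}

\textbf{Noise.} For small $\gamma>0$, let $A=\sigma^2/(2\gamma)$ and $Y=\min\{\gamma/U,A\}$, where $U$ is uniform on $(0,1)$. Then
\begin{equation}\label{pareto}
\PP(Y\ge z)=\frac\gamma z\quad(\gamma\le z\le A),\qquad \mu:=\E Y=\gamma\Big(1+\log\frac A\gamma\Big),\qquad \E Y^2\le2\gamma A=\sigma^2 .
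\end{equation}
We write $\bar Y_t$ for the mean of the $n_t$ copies drawn at step $t$.

\subsection{Proofs of Section \ref{sec:sgd}}
\subsubsection{Proof of Lemma \ref{weak}}
Fix $\xv$ and a unit vector $\mathbf e$. Let $\psi(z)=F(\xv+z\mathbf e)+\epsilon>0$ and $q=\psi(0)^{1/r}$. Let $Q$ be the Taylor polynomial of $\psi$ at $0$, of degree two if $r\le3$ and of degree three otherwise. Then $\psi(z)\le Q(z)+L|z|^r$. Since $|z|^r\le q^{r-2}z^2+q^{r-4}z^4$, the quartic
\[
P(z)=Q(z)+Lq^{r-2}z^2+Lq^{r-4}z^4
\]
is positive on $\RR$. Pairing its conjugate roots gives $P=|p|^2$ on $\RR$, where $p$ is a complex quadratic with leading coefficient $\sqrt{Lq^{r-4}}$. By the triangle inequality,
\[
\sqrt{P(z)}+\sqrt{P(-z)}\ge|p(z)+p(-z)|\ge2\sqrt{P(0)}-2\sqrt{Lq^{r-4}}\,z^2 .
\]
Thus $(\sqrt P)''(0)\ge-2\sqrt{Lq^{r-4}}$. As $P(0)=q^r$, this says that $P''-P'^2/(2P)\ge-4\sqrt L\,q^{r-2}$ at $0$. At that point $P=\psi$, $P'=\psi'$ and $P''=\psi''+2Lq^{r-2}$, so $\psi''-\psi'^2/(2\psi)\ge-\rho q^{r-2}$. Finally, $1-2/r\le1/2$ gives
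\[
(\psi^{2/r})''(0)=\frac2rq^{2-r}\Big(\psi''(0)-\Big(1-\frac2r\Big)\frac{\psi'(0)^2}{\psi(0)}\Big)\ge-\rho .\tag*{$\square$}
\]

\subsubsection{Proof of Theorem \ref{sgdupper}}
Let $h$ be as in Lemma~\ref{weak}, and put
\[
h_0=\epsilon^{2/r},\qquad\kappa=1+\frac r\alpha-\frac r2>1,\qquad \Phi(\xv)=\min_{\pv}\{h(\pv)+\rho\|\xv-\pv\|^2\}.
\]
Then $0\le\Phi\le h$, the step size is $\eta=h_0^\kappa$, and $N=\lceil h_0^{1-2\kappa}\rceil$.

\begin{lemma}\label{drift}
If $F(\xv_t)\le2\Delta$, then $\E[\Phi(\xv_{t+1})\mid\xv_t]\le\Phi(\xv_t)-c\eta h(\xv_t)^\kappa+C\eta h_0^\kappa$.
\end{lemma}
\begin{proof}
Write $\xv=\xv_t$. Let $\pv$ attain $\Phi(\xv)$, and set $\zv=\xv-\pv$ and $D=h(\xv)-h(\pv)$. Optimality gives $D\ge\rho\|\zv\|^2$ and $\nabla h(\pv)=2\rho\zv$. By Lemma~\ref{weak}, $\langle\nabla h(\xv),\zv\rangle\ge D-\rho\|\zv\|^2/2\ge D/2$. Since $\nabla F=\frac r2h^{r/2-1}\nabla h$,
\begin{equation}\label{inner}
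\langle\nabla F(\xv),\zv\rangle\ge\tfrac12h(\xv)^{r/2-1}D\ge0 .
\end{equation}

Suppose that $h(\xv)\ge4h_0$. We claim that $D\ge ch(\xv)^{\kappa_0}$, where $\kappa_0=2-r+r/\alpha\ge1$. If $h(\pv)\le h(\xv)/2$, this holds because $D\ge h(\xv)/2$ and $h(\xv)\le C$. Otherwise $h(\pv)\ge2h_0$, so $\frac12h(\pv)^{r/2}\le F(\pv)\le2\Delta$. Assumption~\ref{gd} at $\pv$ then gives
\[
D\ge\frac{\|\nabla h(\pv)\|^2}{4\rho}\ge ch(\pv)^{2-r}F(\pv)^{2/\alpha}\ge c'h(\xv)^{\kappa_0}.
\]
This proves the claim. Since $\kappa=\kappa_0+r/2-1$, \eqref{inner} yields $\langle\nabla F(\xv),\zv\rangle\ge c(h(\xv)^\kappa-(4h_0)^\kappa)$, whether or not $h(\xv)\ge4h_0$.

Now use $\pv$ as a candidate in $\Phi(\xv_{t+1})$:
\[
\E[\Phi(\xv_{t+1})\mid\xv]\le\Phi(\xv)-2\rho\eta\langle\nabla F(\xv),\zv\rangle+\rho\eta^2(\|\nabla F(\xv)\|^2+\sigma^2).
\]
The last term is at most $C\eta h_0^\kappa$, because $\|\nabla F(\xv)\|^2\le4L\Delta$.
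\end{proof}

Let $\mathcal E_t$ be the event that $F(\xv_i)\le2\Delta$ for all $i\le t$. With $\boldsymbol\zeta_t=\gv_t-\nabla F(\xv_t)$ and $\eta\le1/L$, smoothness gives
\[
F(\xv_{t+1})\le F(\xv_t)-\eta\langle\nabla F(\xv_t),\boldsymbol\zeta_t\rangle+L\eta^2\|\boldsymbol\zeta_t\|^2 .
\]
Sum this up to the first exit from the sublevel set, or up to $2N$. The middle terms form a martingale of variance at most $8L\Delta\sigma^2N\eta^2$. The last terms have total mean at most $2L\sigma^2N\eta^2$. An exit requires one of these two sums to exceed $\Delta/2$. The inequalities of Chebyshev and Markov therefore give $\PP(\mathcal E_{2N}^c)\le CN\eta^2=\OO(h_0)$.

Put $a_t=\E[\Phi(\xv_t)\one_{\mathcal E_t}]$ and $b_t=\E[h(\xv_t)^\kappa\one_{\mathcal E_t}]$. By Lemma~\ref{drift} and Jensen's inequality,
\begin{equation}\label{rec}
a_{t+1}\le a_t-c\eta b_t+C\eta h_0^\kappa,\qquad b_t\ge a_t^\kappa .
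\end{equation}
Let $C_0=(2C/c)^{1/\kappa}$. If $a_t\ge C_0h_0$, then $a_{t+1}\le a_t-c\eta a_t^\kappa/2$, and convexity gives $a_{t+1}^{1-\kappa}\ge a_t^{1-\kappa}+c(\kappa-1)\eta/2$. If this case occurs for all $t<N$, then $N\eta\ge h_0^{1-\kappa}$ implies $a_N=\OO(h_0)$. Otherwise the sequence falls below $C_0h_0$, and afterwards it never exceeds $C_0h_0+C\eta h_0^\kappa$. So $a_N=\OO(h_0)$ in both cases.

Summing \eqref{rec} over $N\le t<2N$ gives $\frac1N\sum_tb_t=\OO(h_0^\kappa)$. By Markov's inequality and the exit bound, $h(\hat\xv)\le Ch_0$ with probability at least $3/4$. On this event $F(\hat\xv)=\OO(\epsilon)$.\hfill$\square$

\subsubsection{The hard instance for SGD}
Fix smooth functions $b,m:\RR\to\RR$ such that
\begin{align*}
&b=-3\text{ on }(-\infty,4],&&b'>0\text{ on }(4,6),&&b=0\text{ on }[6,\infty),\\
&m=1\text{ on }(-\infty,-2],&&m'<0\text{ on }(-2,6),&&m=1/2\text{ on }[6,\infty).
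\end{align*}
Let $\phi(u,v)=|v|^r+b(u)v^2+m(u)v$. For $a>0$, the equation $\partial_v\phi(u,-a)=0$ reads
\begin{equation}\label{root}
ra^{r-2}+2b(u)-m(u)/a=0 .
\end{equation}
The left side has positive derivative in $a$ and ranges over $\RR$. So there is a unique root $a(u)$, it is smooth in $u$, and $\partial_v^2\phi(u,-a(u))>0$. The point $-a(u)$ is the global minimizer of $\phi(u,\cdot)$, because $\phi(u,-v)<\phi(u,v)$ for $v>0$ and $\partial_v\phi(u,0)>0$.

Let $\chi(u)=u^2/(1+u^2)$, so that $|\chi'|\le1$. For $0<\theta\le1$ define
\[
G(u,v)=\theta\chi(u)+\phi(u,v)-\phi(u,-a(u))\ \ge\ \theta\chi(u).
\]

\begin{lemma}\label{profile}
For small $\theta$, the only stationary point of $G$ is its minimizer $(0,-a(0))$, which is nondegenerate. Consequently $G\le C\|\nabla G\|^2$ on each compact set.
\end{lemma}
\begin{proof}
Since $\partial_v\phi(u,-a(u))=0$,
\[
\partial_uG=\theta\chi'(u)+b'(u)(v^2-a(u)^2)+m'(u)(v+a(u)).
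\]
Suppose that $\partial_v\phi(u,v)=0$. If $v<0$, then $v=-a(u)$ and $\partial_uG=\theta\chi'(u)$, which vanishes only at $u=0$. In the coordinates $(u,v+a(u))$, the Hessian at that point is diagonal with positive entries.

Otherwise $v>0$ and $rv^{r-2}+2b(u)=-m(u)/v<0$. This forces $u<6$ and, by \eqref{root}, $v<a(u)$. Hence $\partial_uG\le\theta\chi'(u)+m'(u)a(u)$, which is negative when $u<0$. The solutions with $u\ge0$ and $v>0$ form a compact set on which $m'a<0$. So $\partial_uG<0$ there too, once $\theta$ is small. The last assertion follows from nondegeneracy and compactness.
\end{proof}

Fix such a $\theta$, with also $\theta\le\frac12\min_{[-1,4]}|m'|a$. Fix a smooth $\omega:\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $(x,y)\in\RR^2$ write $u=x/\ell$ and $v=y/R$, and define
\begin{align*}
F_1(x,y)&=w_r(|y|)+\epsilon\Big[\theta\chi(u)-\phi(u,-a(u))+\omega(y/\ell)\big(b(u)v^2+m(u)v\big)\Big],\\
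F(x,y)&=F_1(x,y)+w_s(|x|-7\ell).
\end{align*}
Note that $F_1=\epsilon G$ when $|y|\le\ell$. The initial point is $(4\ell,0)$, where $F=\OO(\epsilon)$.

\begin{lemma}\label{member}
Under \eqref{range}, $F$ satisfies Assumptions~\ref{smooth} and \ref{gd} with $\Delta=1$ and constants that depend only on $s,\alpha$. Moreover, $F^*=0$ and $F\ge\theta\epsilon\chi(u)$.
\end{lemma}
\begin{proof}
The second term of $F_1$ has the form $\sum_{j=0}^2\epsilon(\ell/R)^j\Psi_j(x/\ell,y/\ell)$, where the $\Psi_j$ are fixed and have bounded derivatives of every order. Its derivatives of orders $2$ to $k$, and the H\"older constant in Assumption~\ref{smooth}, are therefore
\[
\OO(\epsilon R^{-2}\ell^{2-s})=\OO\big(\epsilon^{1-2/r-(s-2)(1-1/\alpha)}\big)=o(1)
\]
by \eqref{range}. The walls have fixed smoothness constants, so Assumption~\ref{smooth} holds.

For $R\le|y|\le10$ we have
\[
F_1=\epsilon\big(|v|^r+\OO(v^2)\big),\qquad \operatorname{sign}(y)\,\partial_yF=\frac\epsilon R\big(r|v|^{r-1}+\OO(|v|)\big).
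\]
Here we used that $R/\ell\le2/|v|$ wherever $\omega'(y/\ell)\ne0$. Since $r>2$, there is a constant $B\ge2$ such that
\begin{equation}\label{outer}
\tfrac12|y|^r\le F_1\le2|y|^r,\qquad\operatorname{sign}(y)\,\partial_yF\ge|y|^{r-1}\qquad(BR\le|y|\le10).
\end{equation}
For $|y|\le BR$ we have $F_1=\epsilon G$, and for $|y|\ge10$ we have $F_1>2$. Thus $F_1\ge\theta\epsilon\chi(u)$ everywhere, and $F^*=0$.

Now let $F(x,y)\le2$ and $z=(|x|-7\ell)_+$. Then $|y|,z\le10$. For $|u|\ge6$ the functions $a,b,m$ are locally constant, so $\partial_xF_1=g\theta\chi'(u)$ has the sign of $x$. Hence $\|\nabla F\|\ge\max\{\|\nabla F_1\|,z^{s-1}\}$, and \eqref{wall} gives $w_s(z)\le C\|\nabla F\|^\alpha$. It remains to prove the same bound for $F_1$.
\begin{itemize}
\item If $|v|\ge B$, it follows from \eqref{outer} and \eqref{wall}.
\item If $|v|\le B$ and $|u|\ge8$, then $F_1\le C\epsilon\le C\ell^s\le Cw_s(z)$.
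\item If $|v|\le B$ and $|u|\le8$, then $\epsilon/R\ge g$ and Lemma~\ref{profile} give $\|\nabla F_1\|\ge g\|\nabla G\|\ge cg\sqrt G$. As $G$ is bounded there, $F_1=g^\alpha G\le Cg^\alpha G^{\alpha/2}\le C'\|\nabla F\|^\alpha$.\qedhere
\end{itemize}
\end{proof}

\subsubsection{Proof of Theorem \ref{sgdlower}}
Use the noise \eqref{pareto} with $\gamma=KR/S$, where $1\le K=\OO(\log(1/\epsilon))$ is chosen at the end. Let $f((x,y),Y)=F(x,y)-(Y-\mu)y$. Assumption~\ref{noise} holds, and SGD reads
\[
x_{t+1}=x_t-\eta_t\partial_xF(x_t,y_t),\qquad y_{t+1}=y_t-\eta_t(\partial_yF(x_t,y_t)+\mu)+\eta_t\bar Y_t .
\]
Write $u_t=x_t/\ell$ and $v_t=y_t/R$. We say that step $t$ occupies the time interval from $\sum_{i<t}\eta_i$ to $\sum_{i\le t}\eta_i$. It is a \emph{kick} if $\eta_t\bar Y_t\ge R':=(B+1)R$. Recall that $\eta_t\le1/L_0\le1$.

\begin{lemma}\label{run}
There are constants $C_1,C_2$, independent of $K$ and of the schedule, with the following property. If $u_t<2$, then the last $C_2S$ units of time before iterate $t$ contain an interval of length $S/C_1$ that is covered by steps that are not kicks.
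\end{lemma}
\begin{proof}
\emph{The second coordinate.} We have $\mu R/\epsilon=\OO(K(R/\ell)^2\log(1/\epsilon))=o(1)$. Also $\partial_yF\le-\epsilon/R$ in two places: at $v=-B$, by \eqref{outer}, and at $v=1$ with $u\le4$, since $r-6+m(u)\le-1$. In both places $\partial_yF+\mu\le0$. The map $y\mapsto y-\eta_t\partial_yF(x,y)$ is nondecreasing, and $\bar Y_t\ge0$. Induction from $v_0=0$ gives $v_{t+1}\ge-B+\eta_t\bar Y_t/R$. Therefore:
\begin{enumerate}
\item[(a)] $v_t\ge-B$ always, and $v_{t+1}\ge1$ if step $t$ is a kick;
\item[(b)] if $u_t\le4$ and $v_t\ge1$, then $v_{t+1}\ge1$.
\end{enumerate}

\emph{The first coordinate.} For $|u|\le7$ we have $|\partial_xF|=\OO(\epsilon\ell/R^2)=o(\ell)$, so one step changes $u$ by $o(1)$. For $u\in[-3,-2]\cup[6,7]$ we have $\partial_xF=g\theta\chi'(u)$, so the step is toward $0$. Hence $u_t\in[-3,7]$ always. For $u_t\le4$,
\[
u_{t+1}-u_t=\frac{\eta_t}S\Big[|m'(u_t)|\big(a(u_t)+\omega(y_t/\ell)v_t\big)-\theta\chi'(u_t)\Big].
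\]
By (a), the bracket is at least $-C_1$ for a constant $C_1$. If $v_t\ge1$, it is at least a constant $c_1>0$. On $[-1,4]$ this follows from the choice of $\theta$, and on $[-3,-1]$ from $\chi'<0$.

\emph{Conclusion.} Suppose that $u_t<2$. Let $j<t$ be the last index with $u_j\ge4$; it exists because $u_0=4$. Let $i$ be the first kick among the steps $j,\dots,t-1$, and set $i=t$ if there is none. If $i<t$, then (a) and (b) give $v\ge1$ at the iterates $i+1,\dots,t$. Along them $u$ increases at speed at least $c_1/S$. So $u_{i+1}<2$, and the steps $i+1,\dots,t-1$ last at most $5S/c_1$.

In either case $u_i\le2+o(1)$, whereas $u_j,u_{j+1}\ge4-o(1)$. Since $u$ decreases at speed at most $C_1/S$, the steps $j+1,\dots,i-1$ last at least $S/C_1$. None of them is a kick. Take the last $S/C_1$ units of their time, and $C_2=1/C_1+5/c_1+1$.
\end{proof}

Put $\delta=S/(3C_1)$. Assume that the total number of samples is at most
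\begin{equation}\label{budget}
N:=\frac{\delta A}{2R'}=\frac{\sigma^2}{12C_1(B+1)}\cdot\frac{S^2}{KR^2}=\frac{c\,\epsilon^{-\beta}}K .
\end{equation}

\begin{lemma}\label{hazard}
Let $\eta_t$ and $n_t$ be determined by the past. For each fixed $j$, the probability that a run of consecutive steps without a kick starts at $j$ and lasts at least $\delta$ is at most $e^{-cK}$.
\end{lemma}
\begin{proof}
Call step $t$ \emph{exposed} if $\eta_t/n_t\ge R'/A$. At such a step $\gamma\le R'n_t/\eta_t\le A$. By \eqref{pareto}, each of its $n_t$ samples is large enough to cause a kick alone with probability $\gamma\eta_t/(n_tR')$. Let $\lambda_t=\gamma\eta_t/R'$ at exposed steps and $\lambda_t=0$ at the others. Given the past, step $t$ fails to be a kick with probability at most $e^{-\lambda_t}$. Hence
\[
Z_i=\prod_{t=j}^{i-1}e^{\lambda_t}\one\{\text{step $t$ is not a kick}\},\qquad i\ge j,
\]
held constant once the method stops, is a nonnegative supermartingale with $Z_j=1$. All unexposed steps together last at most $NR'/A=\delta/2$. A run as in the statement therefore makes $Z_i\ge\exp(\gamma\delta/(2R'))=e^{cK}$ for some $i$. The maximal inequality finishes the proof.
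\end{proof}

\textbf{Part (i).} Fix $t$, and place a grid of spacing $\delta$ on the last $C_2S$ units of time before iterate $t$. For each grid point, take the first step that starts at or after it. This gives $\OO(1)$ indices, which are deterministic because the schedule is. The interval in Lemma~\ref{run} has length $3\delta$, and each step lasts at most $1\le\delta$. So if $u_t<2$, a run as in Lemma~\ref{hazard} starts at one of these indices. Hence $\PP(u_t<2)\le Ce^{-cK}$.

Let $\ell\hat u$ be the first coordinate of the output. Since $u_t\ge-3$ and the weights are independent of the samples, convexity gives
\[
\PP(\hat u\le1)\le\E(2-\hat u)_+\le\max_t\E(2-u_t)_+\le5Ce^{-cK}.
\]
This is at most $1/4$ for a large constant $K$. If $\hat u>1$, then $F(\hat\xv)>\theta\epsilon/2$ by Lemma~\ref{member}. With \eqref{budget} this proves the lower bound, and Theorem~\ref{sgdupper} matches it.

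\textbf{Part (ii).} There are at most $N$ steps. Lemmas~\ref{run} and \ref{hazard} and a union bound over $j$ give $\PP(\min_tu_t<2)\le Ne^{-cK}$. This is at most $1/4$ for $K=C\log(1/\epsilon)$. On the complementary event, $F\ge4\theta\epsilon/5$ on the convex hull of the trajectory.\hfill$\square$

\subsection{Proofs of Section \ref{sec:scrn}}
\subsubsection{Proof of the lower bound in Theorem \ref{scrnthm}}
For $0<\epsilon\le1$, consider the even convex function
\begin{equation}\label{slope}
F(x)=F_0(x)+w_s(|x|-3\ell),\qquad F_0(x)=\epsilon\Big(\sqrt{1+x^2/\ell^2}-1\Big).
\end{equation}
We have $|F_0'|\le g$ and $0\le F_0''\le g/\ell\le\sqrt g$, the last step because $\alpha<3/2$. Assumption~\ref{smooth} holds uniformly in $\epsilon$, since $\epsilon\le\ell^s\le1$.

To check Assumption~\ref{gd}, let $F(x)\le2$ and $z=(|x|-3\ell)_+$. Then $|F'|=|F_0'|+w_s'(z)$, and $w_s(z)\le C|F'|^\alpha$ by \eqref{wall}. If $|x|\le4\ell$, then $F_0\le\epsilon x^2/\ell^2$ and $|F_0'|\ge cg|x|/\ell$, so $F_0\le C|F'|^\alpha$. If $|x|\ge4\ell$, then $F_0\le g|x|\le4gz\le4z^s$, because $z^{s-1}\ge\ell^{s-1}\ge g$.

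\textbf{Small fixed penalties.} Suppose that $M\le1/20$. Use \eqref{slope} with its parameter $\epsilon$ set to $1$, and no noise. The classical Newton cycle on $\sqrt{1+x^2}$ persists. Indeed, the step from $x_0\in(1,3/2)$ lands at $-x_0$ exactly when $F'(x_0)=2x_0F''(x_0)+2Mx_0^2$, that is, when
\[
M=\frac{x_0^2-1}{2x_0(1+x_0^2)^{3/2}} .
\]
The right side vanishes at $1$ and exceeds $1/20$ at $3/2$, so such an $x_0$ exists. Started there, SCRN alternates between $\pm x_0$, where $0.4<F<1$. It never reaches a small gap. We may therefore assume from now on that $M_t\ge M_0$ for a constant $M_0>0$.

\textbf{Penalties bounded below.} Use \eqref{slope} with $x_0=3\ell$ and $f(x,Y)=F(x)+(Y-\mu)x$, where $\gamma=g$ in \eqref{pareto}. The sampled Hessians are exact. Put
\[
e_t=\bar Y_t-\mu,\qquad D_t=(3\ell-x_t)_+,\qquad\nu_t=\sqrt{g/M_t}\le\bar\nu:=\sqrt{g/M_0}.
\]

\begin{lemma}\label{walk}
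There is a constant $c_2>0$ such that $D_{t+1}\le(D_t+\nu_tX_t)_+$, where
\[
X_t=\sqrt{2(1+e_t/g)_+}-c_2\one\{e_t\le-2g\}.
\]
\end{lemma}
\begin{proof}
Write $J=F'(x_t)+e_t$, $H=F''(x_t)\ge0$ and $z=(|x_t|-3\ell)_+$. The step has the sign of $-J$, and its length $p$ solves
\begin{equation}\label{step}
Hp+M_tp^2/2=|J|.
\end{equation}

Consider a step to the left. If $x_t\le3\ell$, then $J\le g+e_t$. If $x_t>3\ell$, then $J\le g+e_t+Hz$, because $w_s'(z)\le zw_s''(z)$, and $D$ can increase only if $p>z$. In both cases, an increase of $D$ requires $M_tp^2/2\le g+e_t$. Hence $D_{t+1}\le D_t+\nu_t\sqrt{2(1+e_t/g)_+}$ always. This proves the lemma unless $e_t\le-2g$ and $x_t\le3\ell$.

In that case $J\le-g-w_s'(z)$, and the step is to the right. As $s\ge3$, the function $w_s''$ is Lipschitz, so $(w_s'')^2\le Cw_s'$ by integration. Thus $H\le\sqrt g+w_s''(z)\le C\sqrt{|J|}$. By \eqref{step} and $M_t\ge M_0$,
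\[
p\ge\min\Big\{\frac{|J|}{2H},\sqrt{\frac{|J|}{M_t}}\Big\}\ge c_2\nu_t .\qedhere
\]
\end{proof}

\begin{lemma}\label{bias}
For every batch size, $\E X_t\le C$ and $\E X_t^2\le C\log(1/\epsilon)$. There is a constant $c_3>0$ such that $\E X_t\le-c_2/2$ whenever $n_t\le c_3g^{-2}$.
\end{lemma}
\begin{proof}
The second moment bound follows from $\E(e_t)_+\le\mu=\OO(g\log(1/\epsilon))$.

Let $n=n_t$ and $Z=(\bar Y_t/g-\log n)_+$. With $P_i=1/U_i$ for the uniform variables in the batch,
\[
\frac{\bar Y_t}g\le\frac1n\sum_{i=1}^n\min\{P_i,n\}+\frac1n\sum_{i=1}^n(P_i-n)_+ .
\]
The first average has mean $1+\log n$ and variance at most $2$. By subadditivity of $z^{2/3}$, the second has $2/3$-moment at most $n^{1/3}\int_n^\infty z^{-4/3}dz=3$. Hence $\E Z^{2/3}\le(1+\sqrt2)^{2/3}+3\le5$, uniformly in $n$.

Let $K>2$ and $c_3=e^{-K}\sigma^2/2$. If $n\le c_3g^{-2}=e^{-K}A/g$, then \eqref{pareto} gives $e_t/g\le Z-K$. So $X_t\le-c_2+(c_2+\sqrt{2Z})\one\{Z>K-2\}$, and
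\[
\E X_t\le-c_2+5c_2(K-2)^{-2/3}+5\sqrt2\,(K-2)^{-1/6}\le-c_2/2
\]
for a large constant $K$. If $n>c_3g^{-2}$, then $\E e_t^2\le\sigma^2g^2/c_3$, so $\E X_t\le C$.
\end{proof}

Suppose that $N$ gradients are used in total. At most $Ng^2/c_3$ batches are larger than $c_3g^{-2}$. By Lemma~\ref{bias}, for all $j\le t$,
\[
\sum_{i=j}^{t-1}\nu_i\E X_i\le C\bar\nu g^2N-\frac{c_2}2\sum_{i=j}^{t-1}\nu_i\le\ell-\frac{c_2}2\sum_{i=j}^{t-1}\nu_i ,
\]
provided that $N\le c\ell g^{-5/2}=c\epsilon^{1-7/(2\alpha)}$. Lemma~\ref{walk} and $D_0=0$ give $D_t\le\max_{j\le t}\sum_{i=j}^{t-1}\nu_iX_i$. Thus $D_t\ge2\ell$ implies that, for some $j$,
\[
\sum_{i=j}^{t-1}\nu_i(X_i-\E X_i)\ge\ell+\frac{c_2}2\sum_{i=j}^{t-1}\nu_i\ge\ell+\frac c{\bar\nu\log(1/\epsilon)}\sum_{i=j}^{t-1}\operatorname{Var}(\nu_iX_i).
\]

The Dubins--Savage inequality \cite{DuSa} states that independent centered variables $\zeta_i$ of finite variance satisfy
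\[
\PP\Big(\exists k:\ \sum_{i\le k}\zeta_i\ge a+b\sum_{i\le k}\operatorname{Var}\zeta_i\Big)\le\frac1{1+ab}\qquad(a,b>0).
\]
The $X_i$ are independent, so we may apply it in the order $i=t-1,\dots,0$. This gives, for every $t$,
\[
\PP(D_t\ge2\ell)\le\frac{C\bar\nu\log(1/\epsilon)}\ell=\OO\big(\epsilon^{3/(2\alpha)-1}\log(1/\epsilon)\big)=o(1).
\]
If $D_t<2\ell$, then $x_t>\ell$ and $F(x_t)>0.4\epsilon$. The output index is independent of the samples, so the lower bound follows.\hfill$\square$

\subsubsection{Proof of the upper bound in Theorem \ref{scrnthm}}
Write $p_t=\|\xv_{t+1}-\xv_t\|$, $e_t=\|\gv_t-\nabla F(\xv_t)\|$ and $e_t'=\|\Hv_t-\nabla^2F(\xv_t)\|$. We use two facts from \cite[Lemmas 4 and 5(i)]{source}, neither of which involves gradient dominance. First, a Hessian batch of size $n'$ has $\E e_t'^2\le C\sigma^2\log(2d)/n'$. Second, if the Hessian of $F$ is $L$-Lipschitz, then
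\begin{align*}
\|\nabla F(\xv_{t+1})\|&\le\tfrac{M+L+1}2p_t^2+e_t+\tfrac12e_t'^2,\\
\tfrac{3M-2L-8}{12}p_t^3&\le F(\xv_t)-F(\xv_{t+1})+\tfrac23e_t^{3/2}+\tfrac16e_t'^3 .
\end{align*}
With $M=L+3$ these combine to
\[
F(\xv_{t+1})\le F(\xv_t)-c\|\nabla F(\xv_{t+1})\|^{3/2}+E_t,\qquad E_t=C(e_t^{3/2}+e_t'^3).
\]

Let $g=\epsilon^{1/\alpha}$. Take $T=\lceil\epsilon g^{-3/2}\rceil$ steps with $n_t=\lceil g^{-2}\rceil$ and $n'=\lceil C\log(2d)T/g\rceil$. For fixed $d$ we have $n'=o(n_t)$. With probability at least $7/8$, every $e_t'$ is at most $\sqrt g$. Also $\E\sum_te_t^{3/2}\le T(\sigma g)^{3/2}=\OO(\epsilon)$. Hence $\sum_tE_t\le C_3\epsilon$ with probability at least $3/4$, for a constant $C_3$.

On this event, $b_t=F(\xv_t)+\sum_{i=t}^{T-1}E_i$ is nonincreasing and $b_0\le2\Delta$, so Assumption~\ref{gd} applies at every iterate. If $b_T\le2C_3\epsilon$, we are done. Otherwise $F(\xv_t)\ge b_t/2$ throughout, and $b_{t+1}\le b_t-cb_{t+1}^{3/(2\alpha)}$. An interval $[z,2z)$ with $z\le2\Delta$ then contains at most $Cz^{1-3/(2\alpha)}$ terms of the sequence. Summing over $z=2^jb_T$ gives $T\le Cb_T^{1-3/(2\alpha)}$, so $F(\xv_T)=b_T=\OO(\epsilon)$. The number of gradients is $\OO(\epsilon g^{-7/2})$, as claimed.\hfill$\square$

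\subsubsection{Proof of Corollary \ref{compare}}
The difference of the two exponents is
\[
\beta-\Big(\frac7{2\alpha}-1\Big)=\frac2r+\frac1{2\alpha}-1=\frac2r-\frac2{s^*(\alpha)} .
\]
Under \eqref{range}, Theorems~\ref{sgdupper}--\ref{scrnthm} give the stated ratio. If $r\le s^*(\alpha)$, then $s\le4$ or $\alpha=1$, so \eqref{range} holds. If $r>s^*(\alpha)$, the polynomial decay follows from Theorems~\ref{sgdupper} and \ref{scrnthm} alone.\hfill$\square$

\end{document}
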